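# Predicting Ground State Properties: Constant Sample Complexity Without Geometry or Without a Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wanner et al. showed that a known observable of a gapped lattice Hamiltonian can be predicted to mean squared error $\epsilon$ from $2^{\mathrm{polylog}(1/\epsilon)}$ samples, whatever the number $n$ of qubits. We prove two extensions, each of which gives up one of the two physical hypotheses.

The first gives up the lattice. For independent couplings with regular densities, $\mathrm{poly}(1/\epsilon)$ samples suffice on every interaction graph of bounded degree, and a number independent of $n$ suffices for normalized all-to-all interactions. On slowly growing graphs, which include all lattices, the polynomial bound holds for every distribution. On trees we show that some restriction on the distribution is necessary.

The second gives up the gap. For every spin chain or strip with random couplings, however weak the randomness, all but a small fraction of the observables conjugate to those couplings can be learned from a number of samples independent of $n$. In any dimension and for any distribution, the gap can be replaced by continuity of local expectation values.

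## I. Introduction

Ground states are hard to compute from the Hamiltonian alone, but data from related Hamiltonians can make them predictable. Huang et al. [1] proved this for gapped families $H(x)$ on a $d$-dimensional lattice, using $n^{\mathcal O(1/\epsilon)}$ samples. Lewis et al. [2] lowered the count to $\log(n)2^{\mathrm{polylog}(1/\epsilon)}$, and Onorati et al. [3] obtained similar bounds from assumptions of correlation decay or local indistinguishability. Wanner et al. [4] then removed the dependence on $n$ for an observable known in advance. Che et al. [5] obtained polynomial dependence on $1/\epsilon$ for a constant number of parameters. Šmíd and Bondesan [6] allowed power-law interactions with exponent above $2d$ and showed how symmetries save samples.

The bound of [4] rests on two facts. The gap makes the influence of a coupling decay with its distance $r$ from the observable, and a lattice has only polynomially many couplings at that distance. On an expander the second fact fails, and at a critical point the first is unavailable. The authors of [4] conclude from numerical experiments that their results need geometric locality. The random Heisenberg model on which both [2] and [4] are tested has no uniform gap. This raises two questions.

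**Question 1.** *Is constant sample complexity possible without geometric locality?*

**Question 2.** *Is it possible without a spectral gap?*

Our answer to the first contains the sample bound of [4, Theorems 1 and 4] as a special case.

**Theorem 1 (Informal).** *Let $H(x)$ be a gapped few-body Hamiltonian with bounded interaction strength per qubit, and let its couplings be independent with regular densities. A known sum of few-body observables, with coefficients of bounded $\ell_1$-norm, can be learned from a number of samples independent of $n$. On any graph of bounded degree this number is $\mathrm{poly}(1/\epsilon)$. On slowly growing graphs, the distribution may be arbitrary.*

The main step is to measure the influence of distant couplings in the Euclidean norm, where it decays on every graph. The proof combines quasi-adiabatic continuation [7, 8] with the double-commutator sum rule. Geometry-free bounds on fluctuations in gapped ground states appear in [9]. Our regression step uses the learnability of quantum states, due to Aaronson [10]; see also [11].

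**Theorem 2 (Informal).** *Let $H(x)$ be a lattice Hamiltonian, possibly gapless. All but an $\epsilon$ fraction of a collection of local observables can be learned from a number of samples independent of $n$ in either of two cases:*

- *Their expectation values respond continuously to weak fields. The dimension and the distribution are arbitrary.*
- *The lattice is one-dimensional and the observables appear in $H(x)$ with independent random coefficients that have regular densities. Nothing is assumed about the spectrum or the ground state.*

The second case is related to the rounding of first-order transitions by disorder, proved by Aizenman and Wehr [12] and extended to quantum systems in [13]. Those theorems control spatial averages, in which errors at different sites can cancel. Learning needs control of the absolute error at a typical site. Dario, Harel and Peled formulated a statement of this stronger kind for planar classical systems [14, Conjecture 2.1]. We prove a one-dimensional quantum counterpart, using only concavity and near-additivity of the ground energy.

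## II. Preliminaries

### A. Problem statement

We consider $n$-qubit Hamiltonians
$$H(x)=\sum_{j=1}^L h_j(x_j),\qquad x_j\in[-1,1]^q .$$
The term $h_j$ is continuously differentiable and acts on a nonempty set $X_j$ of at most $k$ qubits. There are strengths $0<\lambda_j\le1$ such that, for every unit vector $u$ and every qubit $i$,
$$\|h_j\|\le\lambda_j,\qquad \|\partial_uh_j\|\le\lambda_j,\qquad \sum_{j:\,i\in X_j}\lambda_j\le\Delta. \tag{1}$$
The learner knows the $X_j$ and $\lambda_j$, but not the functions $h_j$. Distances refer to the graph in which two qubits are adjacent if they lie in a common $X_j$.

Condition (1) allows all-to-all pair interactions of strength $1/n$. We also use the following more restrictive notions.

- The family has *bounded degree* if all $\lambda_j=1$.
- It is a *lattice family* if, in addition, qubits and terms are assigned to the sites of a $d$-dimensional box or torus, with at most $\Delta$ of each per site, and $X_j$ lies within lattice distance $k$ of the site of $h_j$. A strip of fixed width has $d=1$.
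- It has *gap* $\gamma$ if, for every $x$, each eigenvalue of $H(x)$ either equals the lowest one or exceeds it by at least $\gamma$.

Let $\rho(x)$ be the normalized projector onto the ground space. The observable is $O=\sum_P\alpha_PP$, where each Pauli operator $P$ acts on at most $k$ qubits and $\sum_P|\alpha_P|\le A$. Sums of geometrically local observables with $\|O\|\le1$ satisfy this with $A=\mathcal O(1)$ [2, Corollary 4].

Fix $0<\epsilon<1/e$. The training data are $N$ independent points $x^{(\ell)}\sim\mathcal D$ with labels satisfying $|y_\ell-\operatorname{tr}(O\rho(x^{(\ell)}))|\le\epsilon$. We say that $O$ is *learned* if, with probability at least $1-\delta$, the output $h^*$ obeys
$$\mathbb E_{x\sim\mathcal D}\,|h^*(x)-\operatorname{tr}(O\rho(x))|^2\le\epsilon .$$

We call $\mathcal D$ a *regular product distribution* if the $x_j$ are independent with densities between $1/K$ and $K$ on $[-1,1]^q$. Product distributions with positive densities are also the setting of the neural network theorem in [4].

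Constants $C$ and the polynomials below depend only on $k,q,\Delta,K,A$ and, where relevant, $d$ and $\gamma$. The learner knows these parameters. We take $k,\Delta\ge2$ and $K,A\ge1$.

### B. Review of the previous algorithm

The algorithm of [4] discretizes the couplings near each $P$, weights the resulting indicator features using $\alpha_P$, and runs ridge regression.

**Theorem 3 ([4, Theorem 4]).** *For a gapped lattice family and any $\mathcal D$, a known sum of geometrically local observables with $\|O\|\le1$ is learned from $N=\log(1/\delta)2^{\mathrm{polylog}(1/\epsilon)}$ samples, in time $\mathcal O(n)\,\mathrm{polylog}(1/\delta)2^{\mathrm{polylog}(1/\epsilon)}$.*

## III. Main results

Our algorithm is also a feature map followed by constrained least squares. Each term of $O=\sum_a\alpha_aO_a$ receives a feature $\Phi_a(x)$, which is a Hermitian matrix of norm at most one. We minimize the training error over
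$$\mathcal H=\Big\{x\mapsto\sum_a\alpha_a\operatorname{tr}(\sigma_a\Phi_a(x)):\ \text{each }\sigma_a\text{ is a density matrix}\Big\}. \tag{2}$$
This is a convex problem, and its sample complexity is logarithmic in the size of the matrices.

### A. Constant sample complexity without geometry

Put $b=k\Delta$, $v=2eb$ and $\mu=\min\{1/2,\gamma^2/(4v^2)\}$. A family has *slow growth* if, for every $r$, at most $Ke^{\mu r}$ terms lie at distance $r$ from any set of at most $k$ qubits. Every lattice has slow growth, as does every graph of uniformly subexponential growth.

**Theorem 4.** *Let $H(x)$ satisfy (1) and have gap $\gamma$. A known observable $O$ is learned from $N$ samples in each of the following cases.*

| | Interactions | Distribution | $N$ |
|---|---|---|---|
| (a) | bounded degree, slow growth | arbitrary | $\log(2/\delta)\,\mathrm{poly}(1/\epsilon)$ |
| (b) | bounded degree, any graph | regular product | $\log(2/\delta)\,\mathrm{poly}(1/\epsilon)$ |
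| (c) | any satisfying (1) | regular product | $\log(2/\delta)\,2^{\mathrm{poly}(1/\epsilon)}$ |

*In (a) and (b), training and prediction take $\log(2/\delta)2^{\mathrm{poly}(1/\epsilon)}$ arithmetic operations per Pauli term of $O$.*

Case (a) has weaker hypotheses and a smaller sample bound than Theorem 3. Case (b) gives the same bound on trees, hyperbolic lattices and expanders. The running time remains linear in $n$ when $O$ has $\mathcal O(n)$ terms, but its dependence on $\epsilon$ is worse than in Theorem 3.

Two variants do not need $O$ at training time.

**Corollary 1 (Classical shadows).** *In Theorem 4, replace each label by the outcomes of $T=\mathcal O(\epsilon^{-2}\log(N/\epsilon\delta))$ randomized Pauli measurements of $\rho(x^{(\ell)})$. Bounds on $N$ of the same form hold for any fixed $O$, which may be revealed after training. Neither $N$ nor $T$ depends on $n$.*

**Corollary 2 (Unknown graph and observable).** *In cases (a) and (b), if the learner knows neither $O$ nor the supports $X_j$, then $\log(2n/\delta)\,\mathrm{poly}(1/\epsilon)$ samples suffice.*

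#### Proof ideas

Move the parameters along a Euclidean unit vector, and let $B$ be the derivative of $H$ in that direction. The norm of $B$ can be of order $\sqrt n$, but $\|[B,[H,B]]\|$ is bounded on every graph. The error of a Gaussian spectral filter is therefore independent of how many couplings move.

It follows that the gradient of $\operatorname{tr}(P\rho(x))$ with respect to all couplings beyond distance $r$ has Euclidean norm at most $Ce^{-\mu r}$. A Poincaré inequality lets us freeze those couplings. What remains is a measurement of a fixed state on $\mathrm{poly}(1/\epsilon)$ qubits, whose dependence on $x$ is specified by $\mathrm{poly}(1/\epsilon)$ bits.

### B. Constant sample complexity without a gap

Consider a lattice family and Hermitian operators $V_j$ on $X_j$ with $\|V_j\|\le1$. By adding zero terms to $H$, one can include all geometrically local Pauli operators among the $V_j$. Let $f_j(x,y)$ be the ground state expectation of $V_j$ for $H(x)+\sum_iy_iV_i$, and put $f_j(x)=f_j(x,0)$. We replace the gap by either of two conditions.

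**(C) Continuous response.** For a known function $\omega$, independent of $n$, with $\omega(s)\to0$ as $s\to0$,
$$\mathbb E_{x\sim\mathcal D}\ \sup_{\|y\|_\infty\le s}\ \frac1L\sum_j|f_j(x,y)-f_j(x)|\le\omega(s).$$

**(R) Random chain.** We have $d=1$, $x_j=(x_j',z_j)$ and $h_j(x_j)=\tilde h_j(x_j')+z_jV_j$. The law of $x'$ is arbitrary. Given $x'$, the $z_j$ are independent, and each has a density that lies between $1/K$ and $K$ on some interval and vanishes outside it.

**Theorem 5.** *Let a lattice family satisfy (C) or (R). There is a set $\mathcal B$ of at most $\epsilon L/10$ indices such that every known observable $O=\sum_j\alpha_jV_j$ with*
$$\sum_j|\alpha_j|\le1,\qquad\sum_{j\in\mathcal B}|\alpha_j|\le\sqrt\epsilon/10$$
*is learned from $N$ samples, where:*

1. *Under (C), $N=\log(2/\delta)\,\mathrm{poly}(1/\epsilon,1/s)$ for any $s\in(0,1]$ with $\omega(s)\le10^{-5}\epsilon^2$.*
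2. *Under (R), $N=\log(2/\delta)\exp\exp(\mathcal O(\epsilon^{-4}))$.*

*If the translations of a torus permute the pairs $(h_j,V_j)$ and preserve $\mathcal D$, then $\mathcal B$ is empty for $\epsilon<10/\Delta$.*

The theorem covers every single $V_j$ with $j\notin\mathcal B$, and every $O$ with all $|\alpha_j|\le1/L$. The learner does not need to know $\mathcal B$, or any $V_j$ with $\alpha_j=0$.

Condition (C) excludes first-order jumps but permits a diverging susceptibility. Any Hölder modulus $\omega$ gives $\mathrm{poly}(1/\epsilon)$ samples. We do not verify (C) for particular models.

Condition (R) can be read off from the Hamiltonian. Every one-dimensional family, with any distribution, satisfies it after rescaling and adding independent uniform fields of arbitrarily small fixed width, whose values become part of the input. It also holds for the Heisenberg model with couplings uniform in $[0,2]$ on strips of width five, with $V_j$ proportional to the bond correlators. This is the family in the main numerical experiments of [4]. Our constants are far too large to explain the accuracy observed there.

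#### Proof ideas

The $f_j$ are derivatives of the ground energy, which is concave and equals a sum of block energies up to boundary terms. Under (C), closeness of these concave functions gives closeness of their gradients, as in Griffiths' lemma [15].

Under (R), we expand the randomness in binary digits and examine the $i$th digits on blocks of length $4^i$. A martingale argument shows that, for most $i$, the conditional mean energy is almost affine in these digits. Suppose a block had a second low-energy state with different local expectations. Resampling the digits would then occasionally favor that state by a large amount, which an almost affine energy does not allow. This is in the spirit of Chatterjee's link between multiple valleys and disorder chaos [16].

### C. Lower bounds

The restrictions in Theorems 4 and 5 cannot simply be deleted.

**Theorem 6.** *For a sufficiently small constant $\epsilon$ and $\delta=1/3$, a learner given exact labels, the supports $X_j$ and the observable needs, in the worst case:*

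1. *$n^{\Omega(1)}$ samples for gapped families on binary trees with arbitrary $\mathcal D$;*
2. *$\Omega(n)$ samples for the mean magnetization of chains with arbitrary $\mathcal D$ and no gap assumption;*
3. *$\Omega(n)$ samples for one prescribed $V_j$ in chains satisfying (R).*

## IV. Discussion

Neither a lattice nor a gap is indispensable for sample complexity independent of the system size. Independent couplings can take the place of the lattice on any graph, and they can take the place of the gap in one dimension.

Several quantitative problems remain. We do not know whether Theorem 4(c) or Theorem 5 under (R) holds with polynomially many samples. It would also be useful to match the quasi-polynomial running time of [4] on general graphs. Finally, our proof under (R) uses that an interval has bounded boundary, and it gives no result for $d\ge2$.

# Appendices

Appendix A collects standard tools. Appendices B, C and D prove Theorems 4, 5 and 6. We write $\|\cdot\|_{\mathcal D}$ for the norm of $L^2(\mathcal D)$ and $|\cdot|$ for the Euclidean norm of a vector.

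## Appendix A: Preliminaries

### 1. Regression over density matrices

**Lemma 1.** *Let $f(x)=\operatorname{tr}(O\rho(x))$. Suppose the features in (2) have size at most $D\times D$, and some $h_0\in\mathcal H$ has $\|h_0-f\|_{\mathcal D}\le0.3\sqrt\epsilon$. Then $O$ is learned from $N=C\epsilon^{-2}\log(2D/\delta)$ samples, with $N\,\mathrm{poly}(D,1/\epsilon)$ operations per term once the features are evaluated.*

*Proof.* Put $\kappa=\sqrt\epsilon/50$, and let $h^*\in\mathcal H$ have training error within $\kappa^2$ of the minimum. The Frank–Wolfe method finds such an $h^*$ in $\mathcal O(A^2/\kappa^2)$ iterations [19]. Each iteration needs one extremal eigenvector per term.

For independent uniform signs $s_\ell$, the matrix Rademacher inequality [17] gives
$$\mathbb E\sup_\sigma\sum_\ell s_\ell\operatorname{tr}(\sigma\Phi_a(x^{(\ell)}))=\mathbb E\,\lambda_{\max}\Big(\sum_\ell s_\ell\Phi_a(x^{(\ell)})\Big)\le\sqrt{2N\log D}.$$
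So $\mathcal H$ has Rademacher complexity at most $A\sqrt{2\log D/N}$. The loss $(h-f)^2$ is bounded by $4A^2$ and is $4A$-Lipschitz in $h$. Write $\|\cdot\|_N$ for the empirical $L^2$ norm. Contraction and the Rademacher generalization bound [18] give, with probability at least $1-\delta$,
$$\big|\|h-f\|_N^2-\|h-f\|_{\mathcal D}^2\big|\le\kappa^2\qquad\text{for all }h\in\mathcal H .$$

Let $\pi$ be the nearest-point projection onto the restriction of $\mathcal H$ to the sample, which is compact and convex. Then $\|h^*-\pi y\|_N^2\le\|h^*-y\|_N^2-\|\pi y-y\|_N^2\le\kappa^2$. Since $\pi$ is nonexpansive, $\|\pi y-\pi f\|_N\le\epsilon$. Also $\|\pi f-f\|_N\le\|h_0-f\|_N\le0.3\sqrt\epsilon+\kappa$. Using $\epsilon\le0.61\sqrt\epsilon$, we conclude that
$$\|h^*-f\|_{\mathcal D}\le3\kappa+\epsilon+0.3\sqrt\epsilon\le\sqrt\epsilon.\qquad\blacksquare$$

### 2. A net for the local terms

For $0<\xi<1/2$, there is a finite set $\mathcal N_\xi$ of Hermitian-matrix-valued functions on $[-1,1]^q$, containing zero, such that every admissible $h_j$ is uniformly within $\xi$ of a member, and
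$$\log|\mathcal N_\xi|\le C\xi^{-q}\log(1/\xi). \tag{3}$$
Take the functions that are constant on the cells of a grid of mesh $\xi/C$, with bounded entries whose real and imaginary parts are multiples of $\xi/C$.

### 3. Propagation and spectral filtering

Let $Q$ act on a set $X$ of at most $k$ qubits, and write $Q(t)=e^{iHt}Qe^{-iHt}$. Let $a_p(j)$ be the sum of $\lambda_{j_1}\cdots\lambda_{j_p}$ over all sequences in which consecutive members of $X,X_{j_1},\dots,X_{j_p},X_j$ intersect. For $B_j$ supported on $X_j$ with $\|B_j\|\le\lambda_j$, the Lieb–Robinson series [20] states that
$$\|[Q(t),B_j]\|\le\|Q\|u_j(t),\qquad u_j(t)=2\lambda_j\sum_{p\ge0}\frac{(2|t|)^p}{p!}a_p(j).$$
By (1), the terms meeting any set of $k$ qubits have total strength at most $b$. Hence $\sum_j\lambda_ja_p(j)\le b^{p+1}$. Since $a_p(j)=0$ for $p<\operatorname{dist}(X,X_j)$,
$$\sum_{j:\,\operatorname{dist}(X,X_j)\ge r}u_j(t)\le2b\sum_{p\ge r}\frac{(2b|t|)^p}{p!}\le2b\,e^{v|t|-r}. \tag{4}$$

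Now assume a gap $\gamma$. The ground space dimension is then locally constant in $x$, and so constant. At a given $x$, let $E$ be the ground energy, and let $R$ equal $(H-E)^{-1}$ on the excited space and zero on the ground space. If $H'=H+B$ also belongs to the family and $\|B\|\le\gamma/4$, then
$$\|\rho'-\rho+RB\rho+\rho BR\|_1\le C\|B\|^2. \tag{5}$$
To see this, expand the Riesz projector on the circle of radius $\gamma/2$ about $E$. The remainder after first order has norm at most $C\|B\|^2$ and rank at most four times the ground space dimension. Dividing by that dimension gives (5).

For $\tau\ge1$, put $W(t)=\operatorname{sgn}(t)\Pr[\mathsf g>|t|/\tau]$, where $\mathsf g$ is standard normal. Integration by parts gives $\int W(t)e^{i\omega t}dt=i\,r_\tau(\omega)$, where $r_\tau(\omega)=(1-e^{-\tau^2\omega^2/2})/\omega$ and $r_\tau(0)=0$. Define
$$\mathcal W_H(B)=\int W(t)e^{iHt}Be^{-iHt}dt,\qquad R_\tau=r_\tau(H-E).$$
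Then $\mathcal W_H(B)\rho=iR_\tau B\rho$, so for Hermitian $B$,
$$i[\mathcal W_H(B),\rho]=-R_\tau B\rho-\rho BR_\tau. \tag{6}$$
The bound $|W(t)|\le e^{-t^2/2\tau^2}$ gives
$$\int|W(t)|(1+|t|)\,dt\le C\tau^2,\qquad\int|W(t)|e^{v|t|}dt\le Ce^{v^2\tau^2}. \tag{7}$$

## Appendix B: Constant sample complexity without geometry

Fix a Pauli term $P$ and put $f_P(x)=\operatorname{tr}(P\rho(x))$. Let $I_r$ be the set of terms at distance less than $r$ from $P$. Take $X=\operatorname{supp}P$ in (4) and define $w_j=\int|W(t)|u_j(t)dt$. These weights depend only on $\tau$ and data known to the learner. By (4) and (7),
$$\sum_{j\notin I_r}w_j\le Ce^{v^2\tau^2-r}\qquad(r\ge0). \tag{8}$$

### 1. The influence of distant couplings

**Lemma 2.** *For every $x$, every set $T$ of terms and every $\tau\ge1$,*
$$|\nabla_Tf_P(x)|\le\Big(\sum_{j\in T}w_j^2\Big)^{1/2}+4b\gamma^{-3/2}e^{-\gamma^2\tau^2/2}.$$
*In particular, $|\nabla_{I_r^c}f_P(x)|\le Ce^{-\mu r}$ for all $r\ge0$.*

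*Proof.* Take $c=(c_j)_{j\in T}$ with $c_j\in\mathbb R^q$ and $\sum_j|c_j|^2=1$. Put $B_j=c_j\cdot\nabla h_j$ and $B=\sum_jB_j$, so that $\|B_j\|\le\lambda_j|c_j|$.

The commutator $[B_i,[h_l,B_j]]$ vanishes unless $X_l$ meets $X_j$ and $X_i$ meets $X_l\cup X_j$. Its norm is at most $2\lambda_i\lambda_l\lambda_j(|c_i|^2+|c_j|^2)$. For fixed $j$, the sum of $\lambda_i\lambda_l$ over the allowed pairs is at most $2b^2$. For fixed $i$, the same holds for the sum of $\lambda_l\lambda_j$. Therefore
$$\operatorname{tr}(\rho B(H-E)B)=\tfrac12\operatorname{tr}(\rho[B,[H,B]])\le4b^2. \tag{9}$$

By (5), $\partial_cf_P=-2\operatorname{Re}\operatorname{tr}(PRB\rho)$. Split $R=R_\tau+(R-R_\tau)$. By (6), the first part contributes $i\operatorname{tr}([P,\mathcal W_H(B)]\rho)$, whose modulus is at most
$$\sum_{j\in T}|c_j|w_j\le\Big(\sum_{j\in T}w_j^2\Big)^{1/2}.$$
For the second part, the gap gives $(R-R_\tau)^2\le\gamma^{-3}e^{-\gamma^2\tau^2}(H-E)$. By Cauchy–Schwarz and (9),
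$$|\operatorname{tr}(P(R-R_\tau)B\rho)|\le\operatorname{tr}(\rho B(R-R_\tau)^2B)^{1/2}\le2b\gamma^{-3/2}e^{-\gamma^2\tau^2/2}.$$
Maximizing over $c$ proves the first claim. The second follows from (8) with $\tau^2=1+r/(2v^2)$. $\blacksquare$

**Lemma 3.** *In each case of Theorem 4 and for $0<\eta<1/2$, there are a known set $I$ of $\mathrm{poly}(1/\eta)$ terms and a value $z$ of the remaining parameters such that*
$$\|f_P(x)-f_P(x_I,z)\|_{\mathcal D}\le\eta .$$
*In (a) and (b), one can take $I=I_r$ with $r=\mathcal O(\log(1/\eta))$.*

*Proof.* For bounded degree, $|I_r|\le b^{r+1}$.

In case (a), take $z=0$ and set the parameters to zero one distance $s\ge r$ at a time. Step $s$ has Euclidean length at most $\sqrt{qK}e^{\mu s/2}$. By Lemma 2, it changes $f_P$ by at most $Ce^{-\mu s/2}$. Terms at infinite distance have zero gradient, again by Lemma 2. The total change is at most $Ce^{-\mu r/2}$ for every $x$.

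In cases (b) and (c), each $x_j$ satisfies a Poincaré inequality $\operatorname{Var}(g)\le C\,\mathbb E|\nabla g|^2$, because its density is comparable to the uniform one. The inequality passes to products with the same constant [21]. If $z$ is an independent copy of $x_{I^c}$, then
$$\mathbb E_z\|f_P(x)-f_P(x_I,z)\|_{\mathcal D}^2=2\,\mathbb E\operatorname{Var}(f_P\mid x_I)\le C\sup_x|\nabla_{I^c}f_P|^2 .$$
Some value of $z$ does at least as well as the average. In case (b), take $I=I_r$ and apply Lemma 2.

In case (c), choose $\tau^2=C\log(1/\eta)$, so that the second term in Lemma 2 is a small multiple of $\eta$. By (8), $S=\sum_jw_j\le\mathrm{poly}(1/\eta)$. Let $I$ index the $M$ largest weights, or all of them if $L\le M$. Then $\sum_{j\notin I}w_j^2\le S^2/M$, and $M=\lceil CS^2/\eta^2\rceil$ suffices. $\blacksquare$

### 2. The feature map

**Lemma 4.** *Assume bounded degree and let $I=I_r$ with $r=\mathcal O(\log(1/\eta))$. There is a known feature $\Phi_P$ with $\log D\le\mathrm{poly}(1/\eta)$ such that, for every $z$, some density matrix $\sigma$ satisfies*
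$$\sup_x|f_P(x_I,z)-\operatorname{tr}(\sigma\Phi_P(x))|\le\eta .$$

*Proof.* The parameters $\tau,r',p,\xi$ are chosen at the end. Put $I'=I_{r+r'}$. For a choice $\theta=(\theta_j)_{j\in I'}$ of members of $\mathcal N_\xi$, with $\theta_j$ acting on $X_j$, define
$$\hat H_m=\sum_{j\in I'}\theta_j(mx_j/p),\qquad\hat G_m=\mathcal W_{\hat H_m}(\hat H_{m+1}-\hat H_m),$$
$$U_\theta(x)=e^{i\hat G_{p-1}}\cdots e^{i\hat G_0},\qquad\Phi_P(x)=\bigoplus_\theta U_\theta(x)^\dagger PU_\theta(x).$$
Each block acts on at most $k(|I'|+1)$ qubits, so
$$\log D\le k(|I'|+1)+|I'|\log|\mathcal N_\xi|. \tag{10}$$

Let $\bar h_j=h_j$ for $j\in I$, and let $\bar h_j$ be the constant function $h_j(z_j)$ otherwise. Choose $\theta_j$ within $\xi$ of $\bar h_j$ for each $j\in I'$. The Hamiltonians $H_m=\sum_j\bar h_j(mx_j/p)$, for $0\le m\le p$, belong to the family. Let $\rho_m$ be their ground states. Then $\rho_p=\rho(x_I,z)$, and $\rho_0$ does not depend on $x$.

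Put $B_m=H_{m+1}-H_m$, $G_m=\mathcal W_{H_m}(B_m)$ and $M=\sqrt q\,|I|$. The operator $B_m$ is a sum of terms indexed by $I$ whose norms add up to at most $M/p$. We require $M/p\le\min\{1,\gamma/4\}$. There are three errors in each step.

*Filtering.* By (5), (6), (7) and $\|R-R_\tau\|\le\gamma^{-1}e^{-\gamma^2\tau^2/2}$,
$$\|\rho_{m+1}-e^{iG_m}\rho_me^{-iG_m}\|_1\le C\tau^4(M/p)^2+C(M/p)e^{-\gamma^2\tau^2/2}.$$

*Truncation.* Let $H_m'$ keep only the terms of $H_m$ in $I'$. Every discarded term is at distance at least $r'$ from $X_j$ for each $j\in I$. By Duhamel's formula and (4), the evolutions of an operator $Q$ on such an $X_j$ under $H_m$ and $H_m'$ differ by at most $\|Q\|e^{v|t|-r'}$. Thus
$$\|G_m-\mathcal W_{H_m'}(B_m)\|\le C(M/p)e^{v^2\tau^2-r'}.$$

*Rounding.* We have $\|\hat H_m-H_m'\|\le\xi|I'|$ and $B_m=H_{m+1}'-H_m'$. Duhamel's formula and (7) give
$$\|\hat G_m-\mathcal W_{H_m'}(B_m)\|\le C\tau^2\xi|I'|.$$

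The last two estimates do not require $H_m'$ or $\hat H_m$ to be gapped. Summing over the $p$ steps,
$$\|\rho_p-U_\theta\rho_0U_\theta^\dagger\|_1\le C\Big(Me^{-\gamma^2\tau^2/2}+Me^{v^2\tau^2-r'}+\frac{\tau^4M^2}p+p\tau^2\xi|I'|\Big).$$
Since $M\le\mathrm{poly}(1/\eta)$, this is at most $\eta$ if we choose, in order, $\tau^2=\mathcal O(\log(1/\eta))$, $r'=\mathcal O(\log(1/\eta))$, $p=\mathrm{poly}(1/\eta)$ and $1/\xi=\mathrm{poly}(1/\eta)$. Then $|I'|\le\mathrm{poly}(1/\eta)$, so (3) and (10) give the bound on $D$. Take $\sigma$ to be the marginal of $\rho_0$, placed in the block $\theta$. $\blacksquare$

### 3. Prediction error bound

*Proof of Theorem 4.* Put $\eta=0.15\sqrt\epsilon/A$. In cases (a) and (b), Lemmas 3 and 4 give an $h_0\in\mathcal H$ with $\|h_0-f\|_{\mathcal D}\le2A\eta=0.3\sqrt\epsilon$. Each feature can be evaluated in $2^{\mathrm{poly}(1/\epsilon)}$ operations. Lemma 1 gives the claims.

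In case (c), the function $x_I\mapsto f_P(x_I,z)$ is $C$-Lipschitz, by Lemma 2 with $r=0$. It is therefore within $\eta$ of a function with values in $(\eta/2)\mathbb Z\cap[-1,1]$ that is constant on the cells of a grid of mesh $\eta/(C\sqrt{|I|})$. Let $\Phi_P$ be the diagonal matrix listing all such functions. Then $\log D\le2^{\mathrm{poly}(1/\epsilon)}$, and Lemmas 3 and 1 apply as before. $\blacksquare$

*Proof of Corollary 1.* Learn each $P$ separately, with accuracy $\epsilon'=\epsilon/(4A^2)$ and failure probability $\delta'=\delta\sqrt\epsilon/(8A)$. One randomized measurement gives an unbiased estimate of $f_P$ bounded by $3^k$. By Hoeffding's inequality, all $N$ labels for a given $P$ are $\epsilon'$-accurate except with probability $\delta'$.

So each $P$ fails with probability at most $2\delta'$. By Markov's inequality, with probability at least $1-\delta$ the failed terms have total weight $\sum|\alpha_P|\le\sqrt\epsilon/4$. The root mean squared error is then at most $A\sqrt{\epsilon'}+2\cdot\sqrt\epsilon/4=\sqrt\epsilon$. $\blacksquare$

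*Proof of Corollary 2.* Fix $\tau,r',p,\xi$ in Lemma 4 using the bound $|I_r|\le b^{r+1}$, so that they do not depend on the graph. The feature is then specified by $\mathrm{poly}(1/\epsilon)$ indices among $L\le\Delta n$, together with their supports and a Pauli operator on $\mathrm{poly}(1/\epsilon)$ relabeled qubits.

Let $\Phi$ be the direct sum of all such features and their negatives. Then $\log D\le\mathrm{poly}(1/\epsilon)\log(2n)$. The function $h_0$ above equals $A\operatorname{tr}(\sigma\Phi)$ for a block-diagonal mixture $\sigma$. Apply Lemma 1 with this single feature. $\blacksquare$

## Appendix C: Constant sample complexity without a gap

### 1. Approximation by small thermal systems

Fix a block size $\ell$ and put $\beta=\ell^2$. For a set $J$ of terms, let $H_J=\sum_{j\in J}h_j$, acting on the qubits $\bigcup_{j\in J}X_j$. For $j\in J$, define
$$f_{j,J}(x)=\frac{\operatorname{tr}(V_je^{-\beta H_J(x)})}{\operatorname{tr}e^{-\beta H_J(x)}},\qquad e_j=\min_{J\ni j,\ |J|\le\ell}\|f_j-f_{j,J}\|_{\mathcal D}^2 .$$

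**Lemma 5.** *If $\frac1L\sum_je_j\le\epsilon^2/4000$, then the conclusions of Theorem 5 hold with $N=\log(2/\delta)\,\mathrm{poly}(\ell,1/\epsilon)$.*

*Proof.* Let $\mathcal B=\{j:e_j>\epsilon/400\}$. Then $|\mathcal B|\le\epsilon L/10$. Under translation symmetry, $\mathcal B$ is a union of orbits, each with at least $L/\Delta$ elements. It is therefore empty if $\epsilon<10/\Delta$.

A Gibbs state factorizes over connected components, so $f_{j,J}$ depends only on terms within distance $\ell$ of $X_j$. There are at most $C\ell^d$ such terms in the lattice. Assign a member of $\mathcal N_\xi$ to each of them, and compute the thermal expectation of $V_j$ for the resulting Hamiltonian. Let $\Phi_j(x)$ be the diagonal matrix listing these values over all assignments.

Changing a Hamiltonian by $B$ changes a thermal expectation of $V_j$ by at most $2\beta\|B\|$, by Duhamel's formula. Since $0\in\mathcal N_\xi$, every $f_{j,J}$ with $|J|\le\ell$ is uniformly within $2\beta\ell\xi$ of an entry of $\Phi_j$. Choose $\xi$ so that this equals $\sqrt\epsilon/20$. By (3), $\log D\le\mathrm{poly}(\ell,1/\epsilon)$. Some $h_0\in\mathcal H$ now satisfies
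$$\|h_0-f\|_{\mathcal D}\le\frac{\sqrt\epsilon}{20}+\frac{\sqrt\epsilon}{20}+2\sum_{j\in\mathcal B}|\alpha_j|\le0.3\sqrt\epsilon,$$
and Lemma 1 applies. $\blacksquare$

We will bound the $e_j$ by comparing energies. Let $\partial J$ be the set of terms in $J$ that overlap a term outside $J$. Deleting them decouples $J$ from the rest. Also, any Hamiltonian $H'$ on at most $k|J|$ qubits satisfies
$$0\le\beta^{-1}\log\operatorname{tr}e^{-\beta H'}+\lambda_{\min}(H')\le k|J|/\beta. \tag{11}$$

### 2. Continuous response

*Proof of Theorem 5 under (C).* Fix an integer $R$. Cut each lattice direction longer than $2R$ into cyclic intervals of lengths between $R$ and $2R$, at a uniformly random offset. This partitions the terms into blocks $J$ of size at most $\ell=\Delta(2R)^d$. A term lies in some $\partial J$ with probability at most $C/R$. Fix offsets for which $\sum_J|\partial J|\le CL/R$.

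For fixed $x$, consider the convex functions
$$F(y)=-\lambda_{\min}\Big(H(x)+\sum_jy_jV_j\Big),\qquad\hat F(y)=\sum_J\beta^{-1}\log\operatorname{tr}e^{-\beta(H_J(x)+\sum_{j\in J}y_jV_j)}.$$
Deleting the boundary terms and using (11) gives $|F-\hat F|\le CL/R$ for $\|y\|_\infty\le1$. By the variational principle, $m(y)=-(f_j(x,y))_j$ is a subgradient of $F$ at $y$. The vector $g=\nabla\hat F(0)$ has entries $-f_{j,J}(x)$.

Take $y_j=s\operatorname{sgn}(g_j-m_j(0))$. Convexity gives
$$g\cdot y-2CL/R\le F(y)-F(0)\le m(y)\cdot y .$$
Subtracting $m(0)\cdot y$ and dividing by $s$,
$$\|g-m(0)\|_1\le\|m(y)-m(0)\|_1+\frac{2CL}{sR}.$$
Each entry of $g-m(0)$ has modulus at most $2$. Averaging over $x$ therefore gives $\frac1L\sum_je_j\le2\omega(s)+4C/(sR)$. This is at most $\epsilon^2/4000$ for some $R=\mathcal O(1/(s\epsilon^2))$, and Lemma 5 applies. $\blacksquare$

### 3. Random chains

Let $\mathcal P_i$ be the partition of $\{1,\dots,L\}$ into consecutive blocks of length $4^i$, the last of which may be shorter. These partitions are nested.

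**Lemma 6.** *Let $z_1,\dots,z_L$ be independent, each with a density between $1/K$ and $K$ on an interval and zero elsewhere. For $0<\xi<1$ there are integers $i_0\le i_1\le e^{C/\xi^2}$, depending only on $\xi$ and $K$, with $2^{-i_0}\le\xi$ and the following property.*

*Let $L\ge4^{i_1}$. Let $F(z)$, and $F_J(z_J)$ for $J\in\mathcal P_i$ with $i\le i_1$, be convex and $1$-Lipschitz in each coordinate. Suppose that for each such $J$ there is a function $\tilde F_J$ with*
$$|F(z)-F_J(z_J)-\tilde F_J(z_{J^c})|\le B \tag{12}$$
*on the support of $z$. Then, with $C'$ depending only on $K$ and $B$,*
$$\frac1{i_1-i_0+1}\sum_{i=i_0}^{i_1}\ \frac1L\sum_{J\in\mathcal P_i}\sum_{j\in J}\mathbb E\,(\partial_jF-\partial_jF_J)^2\le C'\xi .$$

*Proof.* Write $z_j=Q_j(U_j)$, where the $U_j$ are independent and uniform on $[0,1]$ and the quantile functions satisfy $1/K\le Q_j'\le K$. Put $m_j=\partial_jF$. All derivatives below exist almost surely.

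Fix $i$ and $J\in\mathcal P_i$, and put $\eta=2^{-i}$. For $j\in J$, let $u_j$ record the first $i-1$ binary digits of $U_j$, and let $s_j\in\{-1,1\}$ record the $i$th. Thus $u_j$ specifies a cell of length $2\eta$, and $s_j=1$ on the upper half of that cell. Write $u=(u_j)_{j\in J}$ and $s=(s_j)_{j\in J}$.

Let $T_j$ be the distance from $U_j$ to the nearer endpoint of its cell. For Lipschitz $\phi$, integration by parts gives
$$\mathbb E[s_j\phi(U_j)\mid u_j]=\mathbb E[T_j\phi'(U_j)\mid u_j]. \tag{13}$$
Put $w_j=T_jQ_j'(U_j)\in[0,K\eta]$ and $\bar z_j=\mathbb E[z_j\mid u_j]$. By (13),
$$\mathbb E[z_j\mid u,s]=\bar z_j+a_js_j,\qquad a_j=\mathbb E[w_j\mid u_j]\in\Big[\frac\eta{2K},\frac{K\eta}2\Big].$$

Expand $G(u,s)=\mathbb E[F\mid u,s]$ as a multilinear polynomial in $s$. By (13), the coefficient of $s_j$ is $\mathbb E[w_jm_j\mid u]$. We write it as $a_j\bar m_j$, where $|\bar m_j|\le1$. Thus
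$$G(u,s)=G_0(u)+\sum_{j\in J}a_j\bar m_js_j+\varrho_{i,J}(u,s), \tag{14}$$
where $\varrho_{i,J}$ collects the terms of degree at least two.

**Step 1: the remainders are summable over scales.** We claim that
$$\sum_{i\ge1}4^i\sum_{J\in\mathcal P_i}\mathbb E\,\varrho_{i,J}^2\le K^2L. \tag{15}$$
Let $s_{-j}$ denote $s$ with $s_j$ omitted. The discrete derivative of $G$ in $s_j$ is
$$D_jG=\mathbb E[s_jF\mid u,s_{-j}]=\mathbb E[w_jm_j\mid u,s_{-j}].$$
Parseval's identity gives $\mathbb E\varrho_{i,J}^2\le\sum_{j\in J}\mathbb E(D_jG-a_j\bar m_j)^2$.

Define $M^+_{j,i}=\mathbb E[m_j\mid U_j,u,s]$ and $M^-_{j,i}=\mathbb E[m_j\mid U_j,u]$. The weight $w_j$ is a function of $U_j$, and $s_{-j}$ is independent of $(U_j,u)$. Hence
$$D_jG-a_j\bar m_j=\mathbb E[w_j(M^+_{j,i}-M^-_{j,i})\mid u,s_{-j}],$$
and so
$$4^i\,\mathbb E\varrho_{i,J}^2\le K^2\sum_{j\in J}\mathbb E(M^+_{j,i}-M^-_{j,i})^2 .$$
For fixed $j$, both the block containing $j$ and the number of revealed digits increase with $i$. Therefore $M^-_{j,1},M^+_{j,1},M^-_{j,2},M^+_{j,2},\dots$ is a martingale bounded by one. Its increments are orthogonal, so $\sum_i\mathbb E(M^+_{j,i}-M^-_{j,i})^2\le1$. Summing over $j$ proves (15).

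**Step 2: a lower bound on the remainder.** By adding a constant to $F_J$, assume $\mathbb E\tilde F_J=0$. Let $F'$ be either $F_J$ or $F(\,\cdot\,,z_{J^c})-\tilde F_J(z_{J^c})$. Both are convex functions of the coordinates in $J$, and both are within $B$ of $F_J$. Put $g=\nabla F'(z_J)$.

For any $s'\in\{-1,1\}^J$, let $z'=(\bar z_j+a_js_j')_{j\in J}$. By (12), Jensen's inequality and convexity of $F'$,
$$G(u,s')\ge F_J(z')-B\ge F'(z')-2B\ge F'(z_J)+g\cdot(z'-z_J)-2B .$$
Comparing with (14) gives
$$\varrho_{i,J}(u,s')\ge\sum_{j\in J}a_j(g_j-\bar m_j)s_j'-Z, \tag{16}$$
where
$$Z=G_0(u)-F'(z_J)+g\cdot(z_J-\bar z)+2B$$
does not depend on $s'$. Averaging (16) over $s'$ shows that $Z\ge0$.

To bound $\mathbb EZ$, fix all coordinates other than $j$. Then $g_j$ is a nondecreasing function of $U_j$ with values in $[-1,1]$, so its oscillations over the cells sum to at most $2$. Each cell has probability $2\eta$. On it, $z_j-\bar z_j$ has mean zero and modulus at most $2K\eta$. Hence $\mathbb E[g_j(z_j-\bar z_j)]\le8K\eta^2$. Since $|J|\eta^2\le1$ and $\mathbb EG_0=\mathbb EF$, we obtain
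$$\mathbb EZ\le3B+8K. \tag{17}$$

**Step 3: comparing gradients.** Let $p=\Pr[\mathsf g\ge1/\xi]\ge e^{-C/\xi^2}$, with $\mathsf g$ standard normal. Let $i_0$ be the least integer with $2^{-i_0}\le p\xi/(4K^2)$, and put $i_1=i_0+\lceil1/p\rceil$. Take $i_0\le i\le i_1$ and define $Y=\eta|g-\bar m|\le2$.

Fix $z$ and draw $s'$ uniformly. The sum in (16) has standard deviation $\varsigma\ge Y/(2K)$, and its coefficients have modulus at most $K\eta$. Suppose $Y\ge\xi$. By the Berry–Esseen theorem, the distribution function of the normalized sum differs from the normal one by at most
$$K\eta/\varsigma\le2K^2\eta/\xi\le p/2.$$
So $\varrho_{i,J}(u,s')\ge\varsigma/\xi-Z$ with probability at least $p/2$. It follows that
$$\varsigma/\xi-Z\le\big(2\,\mathbb E_{s'}\varrho_{i,J}^2/p\big)^{1/2}\le1+\mathbb E_{s'}\varrho_{i,J}^2/p .$$
Since $Z\ge0$, we have, whether or not $Y\ge\xi$,
$$Y\le\xi+2K\xi\big(Z+1+\mathbb E_{s'}\varrho_{i,J}^2/p\big).$$
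Using $Y^2\le2Y$ and (17),
$$\mathbb E|g-\bar m|^2\le C'\xi\,4^i\big(1+\mathbb E\varrho_{i,J}^2/p\big).$$

The vector $\bar m$ is the same for both choices of $F'$. The last bound therefore also holds, with a larger $C'$, for $\mathbb E|\nabla_JF-\nabla F_J|^2$. There are at most $2L/4^i$ blocks, so
$$\frac1L\sum_{J\in\mathcal P_i}\mathbb E|\nabla_JF-\nabla F_J|^2\le C'\xi\Big(2+\frac{4^i}{pL}\sum_{J\in\mathcal P_i}\mathbb E\varrho_{i,J}^2\Big).$$
Average over the more than $1/p$ values of $i$ and apply (15). The result is at most $C'\xi(2+K^2)$. $\blacksquare$

*Proof of Theorem 5 under (R).* Order the terms by their sites. Every consecutive block then has $|\partial J|\le C$. Put $\ell=4^{i_1}$, with $i_1$ from Lemma 6. Condition on $x'$ and take
$$F=-\lambda_{\min}(H),\qquad F_J=\beta^{-1}\log\operatorname{tr}e^{-\beta H_J},\qquad\tilde F_J=-\lambda_{\min}(H_{J^c}).$$
The functions $F$ and $F_J$ are convex in $z$ and $1$-Lipschitz in each coordinate. Almost surely, $\partial_jF=-f_j$ and $\partial_jF_J=-f_{j,J}$. Deleting $\partial J$ and using (11) bounds the left side of (12) by $2|\partial J|+k\le C$.

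If $L\ge\ell$, apply Lemma 6 and integrate over $x'$. Some scale $i$ does at least as well as the average, so $\frac1L\sum_je_j\le C\xi$.

If $L<\ell$, let $J$ contain all the terms. Regard $\phi=F_J-F$ as a function of one coordinate $z_j$. By (11), $|\phi|\le k/\ell$. Also $|\phi'|\le2$, and $\phi'$ has total variation at most $4$. Integration by parts over the support of $z_j$ gives $\int(\phi')^2\le8k/\ell$. Hence $e_j\le8Kk/\ell\le C\xi$.

Take $\xi$ to be a small constant times $\epsilon^2$. Then $\ell\le\exp\exp(\mathcal O(\epsilon^{-4}))$, and Lemma 5 completes the proof. $\blacksquare$

## Appendix D: Lower bounds

The first two parts of Theorem 6 use one observation. Suppose there are points $x^1,\dots,x^M$ at which the target equals $m\sigma_1,\dots,m\sigma_M$, where $\sigma\in\{-1,1\}^M$ is unknown and arbitrary. Let $\mathcal D$ be uniform on these points, and draw $\sigma$ uniformly. With $N\le M/2$ samples, any learner gets at least half of the unseen signs wrong with probability at least $1/2$. Its error is then at least $m^2/4$.

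*Proof of part 1.* On a complete binary tree, let $\pi_x$ be the Ising measure with coupling $\operatorname{artanh}(0.6)$ and field $\sigma_jx_j$ at each leaf $j$. Let $\mathsf E_j$ be conditional expectation given all spins except $j$. Following the Rokhsar–Kivelson construction [22], put
$$h_j=\sqrt{\pi_x}\,(1-\mathsf E_j)\,\sqrt{\pi_x}^{\,-1}.$$
This is an orthogonal projector acting on $j$ and its neighbors. It depends only on $x_j$, with derivative of norm at most $1/2$. The ground state of $H$ has amplitudes $\sqrt{\pi_x}$, and the gap of $H$ is that of continuous-time heat-bath Glauber dynamics. By [23, Theorem 1.4(3)], this gap is bounded below for all depths and all external fields, because $0.6<1/\sqrt2$.

Group the leaves into subtrees of depth $s$, and number the leaves of each subtree from $1$ to $M=2^s$. Give every leaf numbered $i$ the sign $\sigma_i$, and let $x^i$ be the indicator of those leaves.

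A vertex with effective field $u$ sends the field $\psi(u)=\operatorname{artanh}(0.6\tanh u)$ to its parent. On $[0,1]$ we have $0.4u\le\psi(u)\le u$. At input $x^i$, the top of each subtree therefore has a field of sign $\sigma_i$ and size at least $0.4^s$.

At each higher level the field is transformed by $2\psi$, which is odd and increasing with slope $1.2$ at zero. So there is a constant $u_*>0$ with $2\psi(u)\ge\min\{1.1u,u_*\}$ for $u\ge0$. After $\mathcal O(s)$ more levels, the root has $\langle Z\rangle=m\sigma_i$ with $m\ge\tanh u_*$. Here $n=2^{\mathcal O(s)}$, so $M=n^{\Omega(1)}$. $\blacksquare$

*Proof of part 2.* Take
$$H(x)=-\tfrac12\sum_jZ_jZ_{j+1}-\tfrac12\sum_j\sigma_jx_jZ_j,$$
and let $x^i$ be the $i$th standard basis vector. In the ground state every spin equals $\sigma_i$. The observation applies with $M=n$ and $m=1$. $\blacksquare$

*Proof of part 3.* Let $z_0,\dots,z_n$ be independent and uniform on $[-1,1]$. For a small constant $\lambda$, take
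$$2H=-\sum_{j=1}^nZ_{j-1}Z_j-\lambda z_0Z_0-\frac\lambda{\sqrt n}\sum_{j=1}^n\sigma_jz_jZ_j,\qquad O=V_0=-\frac\lambda2Z_0.$$
By Kolmogorov's inequality, with probability at least $1-\lambda^2/3$ every sum $\lambda n^{-1/2}\sum_{j\ge i}\sigma_jz_j$ with $i\ge1$ has modulus below one. On this event a ground state has no domain wall, since flipping its last domain would lower the energy. Hence
$$\langle Z_0\rangle=\operatorname{sgn}\Big(z_0+n^{-1/2}\sum_{j\ge1}\sigma_jz_j\Big).$$

There are $e^{\Omega(n)}$ sign vectors with pairwise $|\sigma\cdot\sigma'|\le n/2$. For any two of them, split the sum into the coordinates where they agree and those where they differ. Each part has at least $n/4$ terms. By the central limit theorem, the two signs above differ with probability at least an absolute constant when $n$ is large. For small $\lambda$, the targets are therefore pairwise separated by a constant in $L^2$, and for small $\epsilon$ an output is accurate for at most one of them.

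Each label almost surely takes one of two values. For fixed inputs and internal randomness, the learner thus has at most $2^N$ outputs. Its success probability against a uniformly chosen target is at most $2^Ne^{-\Omega(n)}$, which forces $N=\Omega(n)$. $\blacksquare$
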